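# Exact Reorder Intervals for General Multi-stage Production Systems: A Parallel Algorithm and an Extension to Ratio Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the continuous relaxation of the power-of-two lot-sizing problem on a network with $N$ stages and $M$ arcs. Huh (2002) solves it sequentially in $O(NM\log(N^2/M))$ time. We give an exact, randomized, strongly polynomial algorithm with expected depth $N\log^{O(1)}N$ and expected work $O(N^\gamma)$, for any fixed $\gamma$ above the matrix multiplication exponent. One may take $\gamma=2.251$, so on dense networks the algorithm is polynomially faster even on one processor. A second randomized algorithm allows arbitrary bounds on the ratios of reorder intervals. It solves this more general relaxation exactly in $O(N\log N\,(M+N\log N))$ expected operations, counting a square root as one operation.

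## 1 Introduction

Let $G=(V,A)$ be an acyclic production-distribution network with $N$ stages and $M$ arcs, facing constant demand. Stage $n$ has setup cost $K_n>0$ and holding cost coefficient $g_n>0$, and it orders once every $T_n$ time units. The standard relaxation of the reorder interval problem is

$$
(RP)\qquad \min_{T>0}\ \sum_{n\in V}\left(K_n/T_n+g_nT_n\right)\quad\text{s.t.}\quad T_p\ge T_q\quad\forall\,(p,q)\in A .
$$

Rounding its solution to power-of-two multiples of a base period loses at most about six percent (Maxwell and Muckstadt 1985, Roundy 1986).

The classical method for (RP) computes $O(N)$ minimum cuts. Huh (2002) reduced the time to $O(NM\log(N^2/M))$ using the parametric flow technique of Gallo et al. (1989); see also Hochbaum and Queyranne (2003). We know of no published bound that is polynomially smaller and independent of the numerical data. The almost-linear and near-linear flow algorithms of Chen et al. (2022) and Wice (2026) have running times that depend on the precision. More is known about a *single* cut of the kind needed here. Dadush et al. (2025) find it in $N^{\omega+o(1)}$ time, where $\omega$ is the matrix multiplication exponent. Karczmarz and Pilarski (2026) find it with $\tilde O(NM)$ work and $\tilde O(N)$ depth, so $N$ successive cuts have depth $\tilde O(N^2)$. Here *work* counts all operations, *depth* is parallel time, and $\tilde O$ hides powers of $\log N$.

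In this paper, we improve Huh's theorem in two directions. Both of our algorithms are randomized and always return the exact optimum.

First, we solve all of (RP) with expected work $O(N^\gamma)$, for any fixed $\gamma>\omega$, and expected depth $\tilde O(N)$ (Theorem 3.6). Since $\omega\le 9/4$ (OpenAI 2026; see also Li 2026), the work on dense networks falls from $O(N^3)$ to $O(N^{2.251})$. The work is below Huh's bound when $M\ge N^{1.26}$. On very sparse networks it is larger, and only the depth improves. A polynomially smaller depth would imply a general parallel speedup for circuit evaluation (Remark 3.7).

Second, we replace nestedness by arbitrary ratio constraints:

$$
(GRP)\qquad \min_{T>0}\ \sum_{n\in V}\left(K_n/T_n+g_nT_n\right)\quad\text{s.t.}\quad T_p\ge \alpha_{pq}T_q\quad\forall\,(p,q)\in A ,
$$

where $\alpha_{pq}>0$ and $G$ may have cycles. For example, $2T_q\le T_p\le 8T_q$ says that one upstream batch covers between two and eight downstream batches. If the $\alpha_{pq}$ are integer powers of two, the usual rounding preserves feasibility and its cost guarantee. We solve (GRP) in $O(N\log N\,(M+N\log N))$ expected arithmetic operations, comparisons and square roots (Theorem 4.3). On connected networks this is within a factor $O(\log N)$ of Huh's bound for $\alpha\equiv1$. Among earlier methods for such constraints, that of Ahuja et al. (2003) depends on the precision. The general bound of Végh (2016) has order $N^2\log N$ shortest path computations in addition to oracle calls, whereas we use $O(N\log N)$.

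Both results are proved for the problem

$$
(CP)\qquad \min_x\ \sum_{n\in V}F_n(x_n)\quad\text{s.t.}\quad x_p-x_q\ge a_{pq}\quad\forall\,(p,q)\in A ,
$$

with $a\equiv0$ for the first result, under the following assumption.

**Assumption 1.1.** *The derivatives $c_n=F_n'$ belong to a family of increasing bijections of $\mathbb R$ that is closed under sums and under translations of the argument. Members can be added, translated, evaluated and inverted in constant time.*

Our algorithms merge stages joined by a large approximate flow. This idea is due to Tardos (1985) and Orlin (1993), and for convex costs to Végh (2016). Our stability estimates are proximity results in the sense of Hochbaum and Shanthikumar (1990). Compressing a network through its transitive closure, with the help of matrix multiplication, follows Orlin (2013) and Dadush et al. (2025). The main new ingredients are a compression that serves all thresholds at once (Lemma 3.2), a recursion that selects in advance the stages to keep (Theorem 3.6), and the bound on augmentations in Lemma 4.1.

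## 2 Merging of Stages

We assume $N\ge10$, adding isolated stages if necessary, and we assume that (CP) is feasible. Its objective is strictly convex and coercive, so it has a unique optimum $x^*$.

For a flow $\varphi\ge0$ on the arcs, let $\partial\varphi(v)$ be the outflow minus the inflow at $v$. For a set of nodes we sum over its members. A pair $(x,\varphi)$ is *complementary* if $x$ is feasible and every arc with positive flow is tight at $x$. Its *error* is

$$\sum_v|\partial\varphi(v)-c_v(x_v)|.$$

By the Karush-Kuhn-Tucker conditions, some complementary pair $(x^*,\varphi^*)$ has error zero.

**Lemma 2.1.** *Let $(x,\varphi)$ and $(x',\varphi')$ be complementary pairs in the same graph, with errors $\varepsilon$ and $\varepsilon'$. Put $z=x-x'$. The following hold even if the $c_v$ are only nondecreasing.*

*(a) For $S=\{z>0\}$ we have $\partial\varphi(S)\le0\le\partial\varphi'(S)$. For $S=\{z<0\}$ the reverse inequalities hold.*

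*(b) $\sum_v|c_v(x_v)-c_v(x'_v)|\le\varepsilon+\varepsilon'$.*

*(c) Every arc with $\varphi_{pq}>\varepsilon+\varepsilon'$ is tight at $x'$.*

*Proof.* If $\varphi_{pq}>0$, then $x_p-x_q=a_{pq}\le x'_p-x'_q$, so $z_p\le z_q$. Likewise $\varphi'_{pq}>0$ implies $z_p\ge z_q$. Thus no $\varphi$-flow leaves an upper level set of $z$, and no $\varphi'$-flow enters it. The opposite holds for lower level sets. This proves (a).

On $\{z>0\}$ the terms $c_v(x_v)-c_v(x'_v)$ are nonnegative, and by (a) their sum is at most the two errors incurred on that set. Adding the symmetric bound on $\{z<0\}$ gives (b).

For (c), let an arc with $\varphi_{pq}>0$ be slack at $x'$, so that $z_p<z_q$. If $z_q>0$, the arc enters $S=\{z\ge z_q\}$, and

$$0\le\sum_{v\in S}\big(c_v(x_v)-c_v(x'_v)\big)\le\partial\varphi(S)-\partial\varphi'(S)+\varepsilon+\varepsilon'\le-\varphi_{pq}+\varepsilon+\varepsilon'.$$

Otherwise $z_p<0$, and the symmetric argument applies to $\{z\le z_p\}$. □

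Once we know that $x^*_p-x^*_q=a$, we *merge* $p$ and $q$ by substituting $x_p=x_q+a$. The new node has the function $c_p(\cdot+a)+c_q(\cdot)$. We adjust the arc constants, delete loops, and keep only the strongest of parallel arcs. The current nodes are called *clusters*. Fewer than $2N$ clusters ever exist. For the current clusters, define

$$b_v=c_v(x_v^*),\qquad \beta=\max_v|b_v|,\qquad \kappa(\delta)=|\{v:|b_v|>\delta\}| .$$

These quantities appear only in the analysis. The values $b_v$ add under merging. When $\beta=0$, the solution is $x^*_v=c_v^{-1}(0)$.

A graph $W$ on the current clusters, with arc constants, is an *$\varepsilon$-model* if some pair $(x^*,\varphi)$ is complementary in $W$ with error at most $\varepsilon$. Thus $G$ is a $0$-model. By the triangle inequality, an $\varepsilon$-model remains one after merging.

For $\delta\ge0$, put $\ell_v(\delta)=c_v^{-1}(-\delta)$ and $u_v(\delta)=c_v^{-1}(\delta)$. A path from $p$ to $q$ whose constants sum to $a$ is *$\delta$-violated* if $u_p(\delta)-\ell_q(\delta)<a$. Its *violation* is the least $\delta\ge0$ for which this fails. The violation equals $\max\{0,c_p(t+a)\}$, where $t$ solves $c_p(t+a)+c_q(t)=0$, so it can be computed from $p,q,a$ in constant time. Let $\mu(W)$ be the largest violation of a path in $W$.

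**Lemma 2.2.** *Let $x^*$ be feasible in $W$, and put $\mu=\mu(W)$.*

*(a) A path from $p$ to $q$ has violation at most $\max\{|b_p|,|b_q|\}$. In particular, $\mu\le\beta$.*

*(b) Some $x$ that is feasible in $W$ satisfies $|c_v(x_v)|\le\mu$ for all $v$.*

*(c) If $W$ is an $\varepsilon$-model, then $\beta\le(N+1)\mu+\varepsilon$.*

*Proof.* For $\delta=\max\{|b_p|,|b_q|\}$ we have $u_p(\delta)-\ell_q(\delta)\ge x_p^*-x_q^*\ge a$, which gives (a). For (b), let $x_p$ be the maximum of $\ell_q(\mu)+a$ over all paths starting at $p$, including the trivial one. This vector is feasible, and $\ell_p(\mu)\le x_p\le u_p(\mu)$. The pair $(x,0)$ has error at most $N\mu$, so Lemma 2.1(b) gives (c). □

A *round with tolerance $\delta>0$* is a batch of merges that begins with $\beta\ge N^8\delta$ and ends with $\beta\le N^7\delta$.

**Lemma 2.3.** *Suppose $\beta\ge N^8\delta$. Let $(x,\varphi)$ be a complementary pair with error at most $N^4\delta$ in an $N^4\delta$-model. Then all arcs with $\varphi_{pq}>2N^4\delta$ are tight at $x^*$, and merging along them is a round with tolerance $\delta$.*

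*Proof.* Tightness follows from Lemma 2.1(c). By Lemma 2.1(b), $\|\partial\varphi-b\|_1\le3N^4\delta$. At most $N^2$ arcs cross the boundary of a resulting cluster $C$, and each carries at most $2N^4\delta$. Hence $|b_C|\le3N^4\delta+2N^6\delta\le N^7\delta$. □

**Lemma 2.4.** *Suppose all merges occur in rounds, with tolerances $\delta_1,\delta_2,\ldots$. Let $\kappa_i$ be the value of $\kappa(\delta_i/N)$ at the start of round $i$. Then $\kappa_i\ge1$ and $\sum_i\kappa_i\le18N$.*

*Proof.* The first claim holds because $\beta\ge N^8\delta_i$. Every round divides $\beta$ by at least $N$, so $\beta\le\delta_i/N$ after round $i+8$. A cluster counted in $\kappa_i$ no longer exists at that time. Therefore each cluster is counted at most nine times. □

## 3 Parallel Algorithm for Nested Intervals

In this section $a\equiv0$. To obtain (RP), take $c_n(x)=g_nx-K_n$. On each connected component $C$ of the support of $\varphi^*$, including single nodes, $x^*$ is constant and equals $\sum_CK_n/\sum_Cg_n>0$. At $T_n=\sqrt{x_n^*}$, the derivative of the cost of stage $n$ is $c_n(x_n^*)/x_n^*$. The multipliers $\varphi^*_{pq}/x_p^*$ therefore show that $T$ solves (RP).

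We use the following result of van den Brand et al. (2025, Theorem 1.2).

**Theorem 3.1.** *In a network with $n=O(N)$ nodes, $m$ arcs and integer capacities at most $N^{O(1)}$, a maximum flow can be computed, with high probability, using $\tilde O(m+n^{3/2})$ work and $\tilde O(\sqrt n)$ depth.*

A *cover* of a graph is a set of nodes that meets every arc. If a network has a cover of size $O(r)$, its simple paths have $O(r)$ arcs, so breadth-first search has depth $\tilde O(r)$. Such a search checks that a flow is maximum and finds a minimum cut. We repeat a flow computation until its answer passes this check. All bounds below are in expectation.

For a set $H$ of clusters, called *hubs*, let $W\langle H\rangle$ be the graph with the arcs $(p,h)$ and $(h,q)$, where $h\in H$, the node $p\ne h$ reaches $h$ in $W$, and $h$ reaches $q\ne h$ in $W$. Given $\delta$, its subgraph $W\langle H,k\rangle$ keeps, for each hub, the arcs from the $k$ ancestors with smallest $u_p(\delta)$ and to the $k$ descendants with largest $\ell_q(\delta)$. If there are fewer than $k$, it keeps them all. The set $H$ covers both graphs.

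**Lemma 3.2.** *Let $W$ be an $\varepsilon$-model, and let $H$ meet every $\delta$-violated path of $W$. Then $W\langle H\rangle$ is a $(3\varepsilon+2N\delta)$-model. So is $W\langle H,k\rangle$ if $k\ge\kappa(\delta)$.*

*Proof.* Let $(x^*,\varphi)$ be complementary in $W$ with error at most $\varepsilon$. Decompose $\varphi$ into cycles and into paths from nodes with $\partial\varphi>0$ to nodes with $\partial\varphi<0$. Discard the cycles. Also discard each path that starts at a node with $b_p\le\delta$ or ends at a node with $b_q\ge-\delta$. Such an endpoint $v$ satisfies $|\partial\varphi(v)|\le\delta+|\partial\varphi(v)-b_v|$. The discarded paths thus have total value at most $N\delta+\varepsilon$, and the error grows by at most twice that amount.

Along a remaining path from $p$ to $q$, the vector $x^*$ has a constant value $t$, and $u_p(\delta)<t<\ell_q(\delta)$. The path is therefore $\delta$-violated and contains a hub $h$. Reroute its flow over the tight arcs $(p,h)$ and $(h,q)$, omitting loops. This proves the first claim.

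Any ancestor $p'$ of $h$ with $u_{p'}(\delta)\le u_p(\delta)$ satisfies $x^*_{p'}\ge t>u_{p'}(\delta)$, and so $b_{p'}>\delta$. There are at most $\kappa(\delta)$ such ancestors. Hence $(p,h)$ is kept however ties are broken, and by symmetry so is $(h,q)$. □

The next lemma applies the divide-and-conquer method on thresholds (see Hochbaum and Queyranne 2003) to rounded derivatives.

**Lemma 3.3.** *Let $x^*$ be feasible in a graph $W$ with $m$ arcs, $n$ nonisolated nodes and a cover of size at most $r$. Let $\delta>0$ and $\mu(W)\le N^8\delta$. A complementary pair with error at most $N\delta$ can be found with $\tilde O(N+m+n^{3/2})$ work and $\tilde O(r+\sqrt n)$ depth.*

*Proof.* Give each isolated node the value $c_v^{-1}(0)$. Let $U=N^{10}$, let $\bar c_v$ be $c_v$ truncated to $[-U\delta,U\delta]$, and put $w_t(v)=\lfloor\bar c_v(t)/\delta\rfloor$. The *breakpoints* of $v$ are the numbers $c_v^{-1}(j\delta)$ for integers $|j|\le U$. We never list them. Binary search on $j$ evaluates $w_t(v)$ and finds the number and the median of the breakpoints of $v$ in an interval.

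A subproblem consists of a node set $X$ and an interval $(t_1,t_2)$. Call $Y\subseteq X$ *upper* if no arc enters it from $X\setminus Y$, and *lower* if no arc leaves it for $X\setminus Y$. We maintain

$$w_{t_2}(Y)\ge0\ \text{ for upper }Y,\qquad w_{t_1}(Y)\le0\ \text{ for lower }Y.\tag{3.1}$$

Initially $X$ consists of all nonisolated nodes, and $t_1,t_2$ are the extreme breakpoints, so (3.1) holds.

Suppose some nodes of $X$ have breakpoints in $(t_1,t_2)$. Let $t$ be the weighted median of their median breakpoints, each weighted by the number of breakpoints that its node has in the interval. Find an upper set $S$ that minimizes $w_t(S)$, which is a minimum cut problem (Picard 1976). Recurse on $S$ with $(t,t_2)$ and on $X\setminus S$ with $(t_1,t)$.

Removing a lower subset of $S$ from $S$, or adding an upper subset of $X\setminus S$ to it, gives another upper set. Minimality of $S$ therefore yields the two new conditions in (3.1). The other two are inherited. Each child has at most three quarters of its parent's breakpoints, so there are $O(\log N)$ levels. The disjoint subproblems of one level form a single flow network with a cover of size $r+O(1)$.

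When no breakpoint remains, set $x_v=t_2$ on $X$. The resulting vector is feasible, because no arc went from $X\setminus S$ to $S$ in any split. By Hoffman's circulation theorem, (3.1) guarantees a flow $\varphi\ge0$ within each final set $X$ with

$$w_{t_1}(v)\le\partial\varphi(v)/\delta\le w_{t_2}(v).$$

One more maximum flow computation finds all these flows. The absence of breakpoints gives $w_{t_2}(v)\le\bar c_v(t_2)/\delta\le w_{t_1}(v)+1$. So $(x,\varphi)$ is complementary and has error at most $N\delta$ with respect to $\bar c$.

Finally, apply Lemma 2.1(b), for $\bar c$, to this pair and to the vector of Lemma 2.2(b) with zero flow. It gives $|\bar c_v(x_v)|\le(N+1)N^8\delta+N\delta<U\delta$. Hence $\bar c_v(x_v)=c_v(x_v)$ for all $v$. The bounds on work and depth follow from Theorem 3.1. □

**Lemma 3.4.** *Let $W$ be an $\varepsilon$-model with a cover $H$ of size at most $r$, and suppose $\delta:=\mu(W)/N^8>\varepsilon$. Given $\delta$ and $W\langle H\rangle$, a round with tolerance $\delta$ can be performed with $\tilde O(N(r+\kappa(\delta)))$ work and $\tilde O(r+\kappa(\delta))$ depth.*

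*Proof.* A violated path has at least one arc, so it meets $H$. By Lemma 3.2, $W\langle H\rangle$ is a $3N\delta$-model, and so is $W\langle H,k\rangle$ for $k\ge\kappa(\delta)$.

For $k=1,2,4,\ldots$, apply Lemma 3.3 to $W\langle H,k\rangle$ and obtain $(x,\varphi)$. Form $\psi$ by setting to zero the entries of $\varphi$ that are at most $4N\delta$. Test whether there is a vector $y$ such that $(y,\psi)$ is complementary in $W\langle H\rangle$ and

$$|c_v(y_v)-\partial\psi(v)|\le N^3\delta\quad\text{for all }v.\tag{3.2}$$

If so, Lemma 2.3 performs the round, since $\beta\ge\mu(W)=N^8\delta$.

Suppose $k\ge\kappa(\delta)$. Lemma 2.1, applied in $W\langle H,k\rangle$ with errors $N\delta$ and $3N\delta$, shows that the support of $\psi$ is tight at $x^*$. It also gives

$$|b_v-\partial\psi(v)|\le4N\delta+N\delta+2N\cdot4N\delta\le N^3\delta .$$

So $y=x^*$ passes the test, and the doubling stops with $k\le2\kappa(\delta)$.

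To perform the test, add to $W\langle H\rangle$ the reverses of the arcs in the support of $\psi$. Condition (3.2) gives each node a lower and an upper bound. Let $y_v$ be the largest lower bound at a node reachable from $v$, including $v$ itself. This is the least vector that satisfies the arcs and the lower bounds, so the test succeeds exactly when it satisfies the upper bounds.

To compute $y$, search backwards from the nodes that hold the upper half of the candidate values. Then recurse on the reached nodes with that half, and on the other nodes with the lower half. This takes $O(\log N)$ levels of disjoint searches, with $\tilde O(rN)$ work and $\tilde O(r)$ depth.

The graph $W\langle H,k\rangle$ has at most $2rk$ arcs and $n\le\min\{N,3rk\}$ nonisolated nodes. Thus $\sqrt n=O(r+k)$ and $n^{3/2}=O(N(r+k))$, which gives the stated bounds. □

Fix $\gamma>\omega$. Boolean $r\times r$ matrices can be multiplied with $O(r^\gamma)$ work and polylogarithmic depth.

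Since $a\equiv0$, the violation of a path depends only on its endpoints. We write $\nu(p,q)$ for this value, whether or not $p$ reaches $q$. We maintain a list $\Lambda$ that contains $0$ and $\nu(p,q)$ for all pairs of current clusters, and we never delete from it. Each new cluster adds $O(N)$ values. We store $\Lambda$ in $O(\log N)$ sorted arrays, combining arrays of comparable size. This costs $\tilde O(N^2)$ work in total and polylogarithmic depth per round.

**Lemma 3.5.** *Let $W$ be a model with a given cover $H$ of size at most $r=O(N)$. Each of the following can be computed with $\tilde O(Nr^{\gamma-1})$ work and $\tilde O(r)$ depth:*

*(a) the graph $W\langle H'\rangle$, for any $H'$ of size at most $r$;*

*(b) for an integer $s\ge0$, a number $\eta\ge0$ and a set $H'$ of at most $2s$ clusters that meets every $\eta$-violated path, such that either $\eta=0$ or more than $s$ clusters have $|b_v|\ge\eta$;*

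*(c) the number $\mu(W)$.*

*Proof.* (a) Let $B=H\cup H'$. No two consecutive nodes of a path lie outside $B$. One product of shape $2r\times N\times2r$ finds the pairs in $B$ that are joined through one outside node. Adding the arcs within $B$ and squaring repeatedly gives reachability within $B$. Two more products give reachability to and from the outside nodes. Each product splits into $O(N/r)$ square products.

(b) Compute $W\langle H\rangle$. For a trial value $\eta$, we build a maximal family of disjoint pairs $(p,q)$ such that $p$ reaches $q$ and $\nu(p,q)>\eta$.

Process the hubs $h\in H$ in turn, counting $h$ as its own ancestor and descendant. Sort its unpaired ancestors by increasing $u_p(\eta)$ and its unpaired descendants by decreasing $\ell_q(\eta)$. Pair the entries of equal rank for as long as $u_p(\eta)<\ell_q(\eta)$. No cluster lies in both paired prefixes, because $\ell_v(\eta)\le u_v(\eta)$. Afterwards no $\eta$-violated path through $h$ has two unpaired endpoints. At the end, the paired clusters therefore meet every $\eta$-violated path. A trial takes $\tilde O(rN)$ work and $\tilde O(r)$ depth.

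If the trial at $0$ gives at most $s$ pairs, take $\eta=0$. Otherwise, note that the trial at $\max\Lambda$ gives none. Bisecting in each array of $\Lambda$ in turn, we find consecutive values $\eta'<\eta$ of $\Lambda$ with more than $s$ pairs at $\eta'$ and at most $s$ pairs at $\eta$. This takes $O(\log^2N)$ trials and does not require the number of pairs to be monotone. Each pair found at $\eta'$ has $\nu(p,q)\ge\eta$, so by Lemma 2.2(a) it contains a cluster with $|b_v|\ge\eta$. In either case, let $H'$ be the set of clusters paired at $\eta$.

(c) For $s=0$, this procedure returns $\eta=\mu(W)$. □

The procedure Reduce$(W,H,\varepsilon,r)$ takes an $\varepsilon$-model $W$ with a cover $H$ of size at most $r$, where $r\ge32$ is a power of $32$. While $\mu(W)>N^8\varepsilon$, it repeats the following *iteration*.

1. Perform the round of Lemma 3.4.
2. If $r>32$, obtain $\eta$ and $H'$ from Lemma 3.5(b) with $s=r/64$, and call Reduce$(W\langle H'\rangle,H',3\varepsilon+2N\eta,r/32)$.

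After each step, the new merges are applied to $W$ and $H$, with $\tilde O(rN)$ work and polylogarithmic depth. The image of $H$ is still a cover. The recursive call is legitimate by Lemma 3.2. The algorithm is the call Reduce$(G,V,0,r_0)$, where $r_0$ is the least power of $32$ with $r_0\ge N$.

**Theorem 3.6.** *For every fixed $\gamma>\omega$, a randomized algorithm solves (RP) exactly with $O(N^\gamma)$ expected work and $\tilde O(N)$ expected depth. Its computation of the values $T_n^2$ is strongly polynomial. The same work and depth bounds hold for (CP) with $a\equiv0$ under Assumption 1.1.*

*Proof.* Every iteration contains a round, so the algorithm terminates by Lemma 2.4. By Lemma 2.2(c), a call with parameter $\varepsilon$ returns with $\beta\le N^{10}\varepsilon$. The outermost call thus ends with $\beta=0$, which determines $x^*$.

Consider 14 consecutive iterations of one call with $r>32$, and let $\eta$ be the value chosen in the first. After that iteration,

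$$\beta\le N^{10}(3\varepsilon+2N\eta)\le N^{12}\max\{\varepsilon,\eta\}.$$

Each further iteration divides $\beta$ by at least $N$. So at the start of the fourteenth,

$$N^8\varepsilon<\mu(W)\le\beta\le\max\{\varepsilon,\eta\}.$$

It follows that $\eta>\varepsilon\ge0$, and that $\beta<\eta$ at the end of the fourteenth. By Lemma 3.5(b), more than $r/64$ clusters have disappeared during these 14 iterations.

Let $I_r$ be the total number of iterations with parameter $r$, and let $C_r$ be the number of calls with that parameter. These calls are disjoint in time, and fewer than $2N$ clusters ever exist. Hence, for $r>32$,

$$I_r\le14\cdot128\,N/r+13\,C_r .$$

We have $C_{r_0}=1$ and $C_r=I_{32r}$ for $r<r_0$. Since $13/32<1$ and $r_0<32N$, induction gives $I_r+C_r=O(N/r)$. The same bound holds for $r=32$, by Lemma 2.4.

Apart from recursive calls and the terms in $\kappa(\delta)$, each iteration and each final test costs $\tilde O(Nr^{\gamma-1})$ work and $\tilde O(r)$ depth. Each of the $O(\log N)$ values of $r$ therefore contributes $\tilde O(N^2r^{\gamma-2})=\tilde O(N^\gamma)$ work and $\tilde O(N)$ depth. By Lemma 2.4, the terms in $\kappa(\delta)$ contribute $\tilde O(N^2)$ work and $\tilde O(N)$ depth. Starting from a slightly smaller $\gamma$ absorbs the logarithms in the work.

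For (RP), the algorithm uses only rational operations and comparisons. The coefficients of a cluster are sums of inputs, and

$$\nu(p,q)=\max\{0,\ (K_qg_p-K_pg_q)/(g_p+g_q)\}.$$

Each $\eta$ or $N^8\delta$ is zero or one such value, and each $\varepsilon$ is a combination of $O(\log N)$ of them with polynomially bounded integer coefficients. Breakpoints and test bounds are formed directly from these numbers and from flows in networks with polynomially bounded integer capacities. All numbers therefore have polynomial length when the input is rational. □

**Remark 3.7.** Problem (RP) contains the minimum cut problem with only a linear increase in size. For each arc $e=(i,j)$ of a flow network, create a node $e$ whose weight is minus the capacity of $e$, with arcs $(i,e)$ and $(j,e)$. Give each original node its outgoing capacity as weight. Subtract a large constant at the source and add it at the sink. An upper set of minimum weight then gives a minimum cut.

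Choose positive $g_n,K_n$ so that $c_n(1)=g_n-K_n$ is the weight of $n$. The set $S^*=\{n:T_n>1\}$ is an upper set of minimum weight. Indeed, it minimizes $\sum_{n\in S}(c_n(1)-b_n)$ over all sets $S$, while $b(S)\ge0=b(S^*)$ for every upper set $S$.

Goldschlager et al. (1982) reduce the evaluation of a monotone circuit with fan-in and fan-out two to a maximum flow value in a network of linear size. So a strongly polynomial algorithm for (RP) with depth $N^{1-\Omega(1)}$ would evaluate all such circuits in polynomially sublinear depth. Karczmarz and Pilarski (2026) point out this barrier for maximum flow.

## 4 Ratio Constraints

To write (GRP) as (CP), put

$$x_n=\ln T_n,\qquad a_{pq}=\ln\alpha_{pq},\qquad c_n(x)=g_ne^x-K_ne^{-x}.$$

These functions are closed under sums and translations. The equation $c_n(x)=y$ has the solution $e^x=(y+\sqrt{y^2+4g_nK_n})/(2g_n)$. The algorithm below only adds, subtracts and compares potentials and arc costs. We store their exponentials and multiply or divide instead, so no logarithm is ever computed.

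The Bellman-Ford algorithm finds a feasible $x$, or proves that there is none, in $O(NM)$ time. From then on we keep a feasible $x$. The slacks $x_p-x_q-a_{pq}$ are nonnegative, so paths of largest total constant can be found by Dijkstra's algorithm in $O(M+N\log N)$ time (Fredman and Tarjan 1987). We call one such computation a *search*.

We perform each round by capacity scaling, as in Minoux (1986) and Orlin (1993). A *$\Delta$-pair* is a complementary pair $(x,\varphi)$ in the current graph $G$ such that all flows are multiples of $\Delta$ and $|\partial\varphi(v)-c_v(x_v)|\le\Delta/2$ for every $v$.

**Lemma 4.1.** *Every $\Delta$-pair satisfies $\|\partial\varphi-b\|_1\le2\sum_v\min\{|b_v|,\Delta/2\}$.*

*Proof.* Put $d=\partial\varphi$ and $m_v=\min\{|b_v|,\Delta/2\}$. If $x_v\ge x_v^*$, then $d_v\ge b_v-\Delta/2$. If in addition $|b_v|<\Delta/2$, then $d_v>-\Delta$, and hence $d_v\ge0$. So $x_v\ge x_v^*$ implies $b_v-d_v\le m_v$. Symmetrically, $x_v\le x_v^*$ implies $d_v-b_v\le m_v$. In particular, $|d_v-b_v|\le m_v$ where $x_v=x_v^*$.

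On $S=\{x>x^*\}$, Lemma 2.1(a) gives $d(S)\le b(S)$. Therefore

$$\sum_{v\in S}|d_v-b_v|\le2\sum_{v\in S}\max\{0,b_v-d_v\}\le2\sum_{v\in S}m_v .$$

The set $\{x<x^*\}$ is treated in the same way. □

**Lemma 4.2.** *From a $2\Delta$-pair $(x,\varphi)$, a $\Delta$-pair $(x',\varphi')$ can be computed with $1+\|\partial\varphi'-\partial\varphi\|_1/(2\Delta)$ searches.*

*Proof.* Put $d=\partial\varphi$. Give each arc $(p,q)$ infinite capacity and cost $-a_{pq}$, and give its reverse capacity $\varphi_{pq}$ and cost $a_{pq}$. Add a source $s$ and a sink $t$. For each cluster $v$ and each $j\ge1$, add arcs $(s,v)$ and $(v,t)$ of capacity $\Delta$, with costs $\sigma_{vj}$ and $-\tau_{vj}$ respectively, where

$$\sigma_{vj}=c_v^{-1}\big(d_v+(j-\tfrac12)\Delta\big),\qquad\tau_{vj}=c_v^{-1}\big(d_v-(j-\tfrac12)\Delta\big).$$

We maintain potentials $\pi$ with $\pi_s=0$ and $\pi_t\le0$, such that every residual arc $(i,j)$ has nonnegative reduced cost, $\text{cost}(i,j)+\pi_i-\pi_j$. To start, shift $x$ down by a constant so that $\pi_v\le\sigma_{v1}$ for all $v$, and put $\pi_t=\min\{0,\min_v(\pi_v-\tau_{v1})\}$.

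Let $D_v$ be the reduced distance from $s$ to $v$, and put $\theta=\min\{D_t,-\pi_t\}$. Add $\min\{D_v,\theta\}$ to each $\pi_v$. This keeps the reduced costs nonnegative. If now $\pi_t=0$, stop. Otherwise send $\Delta$ units along a shortest simple path from $s$ to $t$, whose arcs now have reduced cost zero, and repeat. Each repetition is one search: at each cluster only the cheapest unused source and sink arcs matter, and arcs into $s$ or out of $t$ can be ignored.

Every augmenting path has cost $\pi_t<0$ and permanently uses one more source arc. The cost of the rest of the path is bounded below, and $\sigma_{vj}\to\infty$. So the process stops.

Let $x'$ be the final potentials on the clusters, and let $\varphi'$ be the final flow in $G$. The reduced cost conditions make this pair complementary. Since $\pi_s=\pi_t=0$, they also give $x'_v\ge\sigma_{vj}$ for used source arcs and $x'_v\le\sigma_{vj}$ for unused ones. Likewise, $x'_v\le\tau_{vj}$ for used sink arcs and $x'_v\ge\tau_{vj}$ for unused ones.

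As $\tau_{v1}<\sigma_{v1}$, no cluster uses arcs of both kinds. The inequalities then say that $|c_v(x'_v)-\partial\varphi'(v)|\le\Delta/2$. Moreover, the number of augmentations is exactly $\|\partial\varphi'-d\|_1/(2\Delta)$. □

The algorithm computes $\mu=\mu(G)$ and stops if $\mu=0$. Otherwise it puts $\delta=\mu/N^8$ and $\Delta=2\mu$. The vector of Lemma 2.2(b), found by one search, forms a $\Delta$-pair with the zero flow. The algorithm halves $\Delta$ by Lemma 4.2 until $\delta<\Delta\le2\delta$. It then merges as in Lemma 2.3 and starts again.

**Theorem 4.3.** *A randomized algorithm solves (GRP) exactly, or detects that it is infeasible, with an expected number $O(N\log N\,(M+N\log N))$ of arithmetic operations, comparisons and square roots. The same time bound holds for (CP) under Assumption 1.1.*

*Proof.* The last pair of a pass has error at most $N\Delta/2\le N\delta$, and $\beta\ge\mu=N^8\delta$. By Lemma 2.3, each pass is a round. The last vector $x$ is tight on the merged arcs, so it gives a feasible vector for the next pass. When $\mu=0$, Lemma 2.2(c) gives $\beta=0$, and undoing the substitutions yields the optimum.

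In round $i$, every scale satisfies $\Delta>\delta_i$. With $\kappa_i$ as in Lemma 2.4, Lemma 4.1 gives

$$\|\partial\varphi-b\|_1\le\kappa_i\Delta+2\delta_i\le(\kappa_i+2)\Delta .$$

By Lemma 4.2 and the triangle inequality, each of the $O(\log N)$ halvings takes $O(\kappa_i)$ searches. By Lemma 2.4, the total over all rounds is $O(N\log N)$.

It remains to compute $\mu$. We use random pivoting, in the manner of Kyng et al. (2015). Let $\mu_p$ be the largest violation of a path that starts at $p$. One search from $p$ finds $\mu_p$. For a given $\eta\ge0$, one backward search finds, for all $p$ at once, the maximum of $\ell_q(\eta)+a$ over paths starting at $p$. This maximum exceeds $u_p(\eta)$ exactly when $\mu_p>\eta$.

Start with $\eta=0$. While some $p$ has $\mu_p>\eta$, choose one uniformly at random and set $\eta=\mu_p$. Each choice at least halves the number of candidates in expectation, so we reach $\mu$ after $O(\log N)$ expected searches. There are $O(N)$ rounds, so these computations also take $O(N\log N)$ expected searches in total. □
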